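# The cost of a monotone adversary for matrices with a planted partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random $m\times n$ Boolean matrix with planted bipartitions of its rows and columns, and with entry probabilities $\frac12(1\pm\theta/\sqrt n)$. For small $\theta$, a column partition correlated with the planted one can be found from $O(\theta^{-4}n)$ rows. We show that, against an adversary who may only strengthen the planted pattern, the number of rows required is
$$(1+o(1))\sqrt\pi(\log2)^4\,\theta^{-5}e^{\kappa}\,n,\qquad \kappa=\frac{(\log 2)^2}{2\theta^2},$$
where first $n\to\infty$ and then $\theta\to0$. We give an algorithm, polynomial for fixed $\theta$, that uses $n^{(1+o(1))\kappa/2}$ rows, and a statistical query lower bound with the same asymptotic exponent. We also disprove the conjecture of Bollobás and Scott that their partitioning algorithm is robust against such an adversary.

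## 1 Introduction

Partitioning problems that are hard in the worst case are often easy when a solution has been planted in a random instance. Bollobás and Scott [3] gave a linear time algorithm that recovers a planted partition of a random graph, with edge probabilities $p$ inside the classes and $r$ between them, when $r-p\ge C\sqrt{p\log n/n}$. Addressing a question of Condon and Karp [5], they obtained the same bound for Boolean matrices that are nearly square. They also conjectured that their algorithm withstands a *monotone adversary*, who adds edges between classes and deletes edges inside them.

For matrices, one way to improve the bound is to take more rows and ask only for the partition of the columns. This problem has been studied by Feldman, Perkins and Vempala [10], Florescu and Perkins [11], and Ndaoud, Sigalla and Tsybakov [15]. With $m\ge n$ rows and density $1/2$, a gap $r-p$ of order $(mn)^{-1/4}$ suffices to find a partition correlated with the planted one. Thus a weaker signal can be paid for with polynomially more rows.

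Monotone adversaries go back to Blum and Spencer [2] and Feige and Kilian [8]. In graphs they do limited damage. Semidefinite programming still attains the threshold for exact recovery (see Perry and Wein [18]). Moitra, Perry and Wein [14] showed that the threshold for finding a correlated partition does move, but that for sufficiently large average degree it moves by at most a constant factor. Their separation is the closest earlier result to ours. Brennan and Bresler [4] showed, conditionally, that a monotone adversary can make the recovery of a planted dense subgraph computationally hard.

In this paper we determine how far extra rows can compensate for a weak signal when the adversary is present. We consider two classes and density $1/2$, with $r-p=\theta/\sqrt n$. Every fixed $\theta>0$ still suffices, but the number of rows needed per column becomes exponential in $\theta^{-2}$, and we find it asymptotically as $\theta\to0$. For efficient algorithms the loss appears to be far greater: our polynomial time algorithm and our statistical query lower bound both put $\theta^{-2}$ in the exponent of $n$, with the same constant. As far as we know, neither phenomenon has been established before for a planted bipartition.

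Several of the tools are borrowed. Our first adversary uses a truncated likelihood ratio, in the manner of Huber [12], and is analysed by the conditional second moment method (see [1]). The second matches moments in a hidden direction, following Diakonikolas, Kane and Stewart [7]; Diakonikolas and Kane [6] applied this method to another semirandom model. Minimizing a norm over pseudo-expectations comes from list-decodable regression [13, 19].

The main new step is in the upper bounds, which must handle every adversary. We show that if a matrix has many nearly orthogonal explanations, then these constrain one another so much that the changes made for any one of them are almost invisible in the directions of the others.

Finally, Bollobás and Scott ask whether a partition can be hidden so as to be both verifiable and secure. Our results give an analogue for matrices, with security measured by statistical queries. For small fixed $\theta$, the test in Section 4 verifies the hidden partition from $O(n)$ rows, while finding it by statistical queries requires a sample size that is a large power of $n$.

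## 2 The adversary, and the results

Let $x\in\{\pm1\}^n$ and $s\in\{\pm1\}^m$ be independent and uniform. These are the column and row partitions. Given $x$ and $s$, the matrix $R$ has independent $\pm1$ entries with
$$\mathbb E R_{ij}=\theta s_ix_j/\sqrt n .$$
This is the planted Boolean matrix of [3, 5], with $p+r=1$ and $r-p=\theta/\sqrt n$. The adversary sees $(x,s,R)$ and outputs any $\pm1$ matrix $Y$ such that
$$s_ix_j(Y_{ij}-R_{ij})\ge0\quad\text{for all }i,j. \tag{1}$$
An algorithm sees $Y$ and $\theta$, and outputs $\hat x\in\{\pm1\}^n$. It achieves *weak recovery* if, as $n\to\infty$, the quantity $\mathbb E\langle\hat x,x\rangle^2/n^2$ stays bounded away from zero, uniformly over adversaries.

Throughout, $g$ is a standard normal variable and $\kappa=(\log2)^2/2\theta^2$. Define
$$\ell_*(t)=\max\{c_*,\tfrac12e^{\theta|t|-\theta^2/2}\},\qquad I=\mathbb E\,\ell_*(g)\log\ell_*(g),\qquad \alpha_*=\frac{\log 2}{I},$$
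where $c_*$ is chosen so that $\mathbb E\ell_*(g)=1$. Lemma 5 shows that
$$\alpha_*\sim\sqrt\pi(\log2)^4\theta^{-5}e^\kappa\qquad(\theta\to0).$$

**Theorem 1.**

(a) *For fixed $\theta>0$ and $\alpha>\alpha_*$, weak recovery is possible if $m\ge\alpha n$.*

(b) *For every $\varepsilon>0$ and every sufficiently small fixed $\theta$, if $m\le(1-\varepsilon)\alpha_*n$ then there is an adversary against which every algorithm has $\mathbb E\langle\hat x,x\rangle^2=o(n^2)$.*

(c) *For any $\theta=\theta(n)\le1/2$, there is an adversary for which the law of $Y$, given any $x$, is within total variation distance $O(me^{-\kappa})$ of uniform.*

For comparison, suppose there is no adversary, $m\ge n$ and $\theta\le 1$. With high probability $R^TR/m$ is within $O(\sqrt{n/m})$ of $\mathrm{Id}+\theta^2xx^T/n$ in operator norm (see [21, §4.7]), so $m=C\theta^{-4}n$ suffices. If $m=n^\gamma$ with $\gamma>1$, this allows $r-p$ of order $n^{-(1+\gamma)/4}$. By (c), the adversary forces $r-p=\Omega(1/\sqrt{n\log n})$ for every fixed $\gamma$.

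Our adversaries treat the rows independently and identically, so we may use the statistical query model of [9]. An algorithm submits functions $F:\{\pm1\}^n\to[0,1]$. If $F$ has mean $\mu$ on a row of $Y$, given $x$, then the oracle $\mathrm{VSTAT}(m)$ returns any number within $\max\{1/m,\sqrt{\mu(1-\mu)/m}\}$ of $\mu$. This is the accuracy that $m$ rows would provide.

**Theorem 2.**

(a) *For every fixed $\theta>0$ there are constants $C$ and $d$, and a polynomial time algorithm that achieves weak recovery if $m\ge Cn^d\log n$. As $\theta\to0$ we may take $d=(1+o(1))\kappa/2$.*

(b) *For every $\varepsilon>0$ there is $c>0$ such that, for every sufficiently small fixed $\theta$, there is an adversary with the following property. Every algorithm making at most $\exp(n^c)$ queries to $\mathrm{VSTAT}(n^{(1-\varepsilon)\kappa/2})$ can be given valid answers for which $\mathbb E\langle\hat x,x\rangle^2=o(n^2)$.*

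Part (b) is a lower bound for statistical query algorithms only. We do not prove one for all polynomial time algorithms.

The original conjecture can be settled directly. Algorithm A of [3] visits random vertex sets $S_1,S_2,\dots$. There are $O(\log n)$ of them, each has size $\Omega(n/\sqrt{\log n})$, and consecutive sets are disjoint. The set $S_1$ is bisected at random. Having split $S_i$, the algorithm (with parameter $1/2$) reports failure if a side has fewer than $|S_i|/12$ vertices. Otherwise it trims the larger side at random to get equal sets $Q_1,Q_2$, and splits $S_{i+1}$ by the sign of $D_v=|\Gamma(v)\cap Q_1|-|\Gamma(v)\cap Q_2|$. Its output extends the last split.

**Proposition 3.** *Let $G$ have a planted bisection with $p=n^{-2/3}$ and $r=2p$, so that the hypotheses of [3] hold for large $n$. For every $\varepsilon>0$ there is a set of cross-edges, depending only on the bisection, whose addition leaves Algorithm A with success probability at most $\varepsilon+o(1)$.*

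*Proof.* Fix $K$. Divide the two classes into nearly equal blocks $A_1,\dots,A_K$ and $A_1',\dots,A_K'$, and join each $A_h$ completely to its *partner* $A_h'$. For a block $A$, let $\mu_i(A)=|A\cap Q_1|-|A\cap Q_2|$ at stage $i$. With high probability all degrees in $G$ are $O(n^{1/3})$, and every $S_i$ meets every block in $(1+o(1))|S_i|/2K$ vertices. Then $D_v=\mu_i(A)+O(n^{1/3})$ for every $v\in S_{i+1}$ in the partner of $A$.

The $2K$ numbers $\mu_1(A)/\sqrt{|S_1|/2K}$ converge jointly to $g_h-\bar g$, where $\bar g$ is the mean of independent standard normals $g_1,\dots,g_{2K}$. So with high probability every block meets only one side of $S_2$, determined by the sign of $\mu_1$ on its partner. If the algorithm does not halt, then after trimming $|\mu_2(A)|\ge|S_2|/30K$ for every block, with failure probability $e^{-n^{1-o(1)}}$. The same argument applies at every later stage.

Hence, if $\mu_1(A_h)$ and $\mu_1(A_j)$ have opposite signs, the last split separates $A_h$ from $A_j$, or $A_h'$ from $A_j'$. The probability that $g_1-\bar g,\dots,g_K-\bar g$ all have the same sign tends to zero as $K\to\infty$. □

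## 3 Lemmas

Products of vectors are taken coordinatewise, and we write
$$[v]=n^{-1/2}\textstyle\sum_jv_j .$$
When discussing a single row we drop the index $i$. We use $\mathbb E_0$ for expectation over a uniform row or matrix.

Relative to the uniform measure, a planted row has density $\lambda([sxR])$, where
$$\lambda(t)=\frac{e^{\theta't}}{\cosh^n(\theta'/\sqrt n)},\qquad \theta'=\sqrt n\,\operatorname{artanh}(\theta/\sqrt n).$$
Call an even function $\ell$ *admissible* if $\mathbb E_0\ell([R])=1$ and $\ell(t)\ge\lambda(|t|)/2$ for all possible values $t$ of $[R]$.

**Lemma 4.** *If $\ell$ is admissible, then the adversary can make the rows of $Y$, given $x$, independent with density $\ell([xY])$.*

*Proof.* Let $\nu$ be the law of $|[R]|$ under the density $\ell([R])$. At each $t>0$, it has at least as much mass as the planted law of $[sxR]$, so it stochastically dominates that law. The adversary can therefore raise $[sxR]$ to a value with law $\nu$, by correcting a uniformly chosen set of entries that disagree with $sx$. Now $sxY$ is exchangeable and independent of $s$. Averaging over $s$ gives the result. □

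**Lemma 5.** *As $\theta\to0$ we have $I\sim\theta^5e^{-\kappa}/(\sqrt\pi(\log2)^3)$. For fixed $1<q<2$, we have $\|\ell_*(g)-1\|_q^2=o(I)$.*

*Proof.* Write $\ell_*(g)=c_*e^X$, where $X=\theta(|g|-t_0)_+$ and $t_0=\theta^{-1}\log(2c_*)+\theta/2$. The normalization gives $c_*\to1$, so $t_0\sim\log2/\theta$.

Given $|g|>t_0$, the variable $t_0(|g|-t_0)$ converges to a standard exponential variable and is stochastically dominated by one. Hence $1/c_*-1=\mathbb E(e^X-1)=O(e^{-t_0^2/2})$. It follows that $t_0^2/2=\kappa+\frac12\log2+o(1)$, and
$$I=\mathbb E(Xe^X-e^X+1)+O(e^{-t_0^2})\sim\tfrac12\mathbb EX^2\sim\frac{2\theta^2e^{-t_0^2/2}}{\sqrt{2\pi}\,t_0^3}.$$
This is the first assertion. The same estimates give $\mathbb E|\ell_*(g)-1|^q=O(e^{-\kappa})$, which implies the second. □

Let $w_j$ be the sum of the squared Fourier coefficients of $\ell([R])$ on sets of size $j$. Write $z_S=\prod_{u\in S}z_u$, and let $K_j(z)$ be the average of $z_S$ over sets of size $j$. By symmetry,
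$$\chi(x,y):=\mathbb E_0\big(\ell([xR])-1\big)\big(\ell([yR])-1\big)=\sum_{j\ge1}w_jK_j(xy). \tag{2}$$
We need a standard kind of estimate for these Krawtchouk polynomials.

**Lemma 6.** *Fix $k$. If $z\in\{\pm1\}^n$ has mean $\rho$ and $k\le j\le n-k$, then $|K_j(z)|\le C_k(|\rho|+n^{-1/2})^k$.*

*Proof.* We may assume that $|\rho|\le1/2$ and, since $K_{n-j}=\pm K_j$, that $j\le n/2$. The recurrence
$$(n-j)K_{j+1}=n\rho K_j-jK_{j-1}$$
gives the bound for $j=k,k+1$ by induction from $K_0=1$ and $K_1=\rho$. It also gives $|K_{j+1}|\le\max\{|K_j|,|K_{j-1}|\}$ for $j\le i:=n(1-|\rho|)/2$.

Now let $i<j\le n/2$. The mean of $K_j^2$ over the cube is $1/\binom nj$, and the value $K_j(z)$ is taken at least $\binom ni$ times. So $K_j(z)^2\le2^n/\binom ni^2$, which is exponentially small as $i\ge n/4$. □

The next two lemmas show that the adversary can conceal about $\kappa$ moments, and no more.

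**Lemma 7.** *Fix $0<\varepsilon<1/4$, let $\theta$ be fixed and sufficiently small, and put $k=\lfloor(1-3\varepsilon)^2\kappa\rfloor$. For large $n$ there is an admissible $\ell$ such that, with $\rho=\langle x,y\rangle/n$,*
$$|\chi(x,y)|=O\big((|\rho|+n^{-1/2})^{k+1}\big).$$

*Proof.* Put $t_1=(1-\varepsilon)\log2/\theta$ and $t_2=(1-2\varepsilon)\log2/\theta$. The orthonormal Hermite functions $\varphi_j$ satisfy $|\varphi_j|\le1$ and $\varphi_j''=(t^2-2j-1)\varphi_j$, and vanish at infinity. For $j\le k$ and $|t|\ge t_2$ we have $t^2-2j-1\ge\beta^2$, where $\beta=c(\varepsilon)/\theta$. The maximum principle gives $|\varphi_j(t)|\le e^{-\beta(|t|-t_2)}$ in this range.

If $q$ is a polynomial of degree at most $k$, then $q(t)e^{-t^2/2}$ is a combination of $\varphi_0,\dots,\varphi_k$, with coefficients bounded by its $L^1(\mathbb R)$ norm. Since $\beta(t_1-t_2)$ has order $\theta^{-2}$, for small $\theta$ we obtain
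$$\mathbb E\,e^{\theta|g|}1_{|g|\ge t_1}|q(g)|\le\tfrac\varepsilon4\,\mathbb E|q(g)|. \tag{3}$$

Let $\pi=\prod_jR_j$, which is a function of $[R]$. Let $V$ be the space of functions $q_1([R])+\pi q_2([R])$ with $\deg q_1,\deg q_2\le k$, and let $f(t)=\lambda(|t|)1_{|t|\ge t_1}$. Under the uniform measure, $([R],\pi)$ converges to a normal variable and an independent uniform sign, with bounded exponential moments. As $V$ has bounded dimension, (3) shows that for large $n$
$$|\mathbb E_0fF|\le\tfrac\varepsilon2\,\mathbb E_0|F|\qquad(F\in V).$$
By the Hahn–Banach theorem there is a function $u$ of $[R]$, with $|u|\le\varepsilon/2$, such that $f-u$ is orthogonal to $V$. We may take $u$ even, since $f$ is even and $V$ is invariant under $R\mapsto-R$.

Set $\ell=1+f-u$, which has mean $1$. For $|t|\ge t_1$ we have $\ell(t)\ge\lambda(|t|)$. For $|t|<t_1$ we have $\lambda(|t|)/2\le2^{-\varepsilon+o(1)}\le1-\varepsilon/2\le\ell(t)$. So $\ell$ is admissible. Finally, $\sum w_j=O(1)$, and $w_j=0$ for $1\le j\le k$ and for $j\ge n-k$. Apply (2) and Lemma 6. □

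**Lemma 8.** *For every $\theta>0$ there is an even polynomial $P$, nondecreasing on $[0,\infty)$, with $P(0)=0$ and*
$$\mathbb EP((g+\theta)_+)>\mathbb EP(g).$$
*As $\theta\to0$, its degree may be taken to be $(1+o(1))\kappa$.*

*Proof.* Since $\mathbb E(g+\theta)_+^k=\frac12\mathbb E|g|^ke^{\theta|g|-\theta^2/2}$, a large even power will do for any $\theta$.

For small $\theta$, fix $\varepsilon>0$ and take an even integer $N\sim(1+2\varepsilon)^2\kappa/2$. Let $h_j$ be the Hermite polynomials orthonormal for $g$. Let $q$ be the sum of the $h_j$ over even $j\in[N-\sqrt N,N]$, normalized so that $\mathbb Eq(g)^2=1$. The recurrence
$$t^2h_j=\sqrt{(j+1)(j+2)}\,h_{j+2}+(2j+1)h_j+\sqrt{j(j-1)}\,h_{j-2}$$
gives $\|(g^2-4N)q(g)\|_2=O(N^{3/4})$. So under the density $q(g)^2$ we have $|g|\ge(1+\varepsilon)\log2/\theta$ with probability $1-o(1)$.

Let $P(y)=\int_0^ytq(t)^2\,dt$, which has degree $2N+2$. Writing $\phi$ and $\bar\Phi$ for the normal density and tail, we have
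$$\mathbb EP((g+\theta)_+)-\mathbb EP(g)=\int_0^\infty q(t)^2\phi(t)\cdot\frac{t\bar\Phi(t)}{\phi(t)}\Big(\frac{\bar\Phi(t-\theta)}{\bar\Phi(t)}-2\Big)dt .$$
The factor multiplying $q^2\phi$ is always at least $-1$. Since $\bar\Phi(t-\theta)/\bar\Phi(t)\ge e^{\theta t-\theta^2/2}$, it is at least some $c(\varepsilon)>0$ for $t\ge(1+\varepsilon)\log2/\theta$. So the integral is positive for small $\theta$. □

We end with the identities behind both algorithms. An *explanation* of $Y$ is a triple $(x,s,R)$ with $\pm1$ entries satisfying (1). Suppose we have a family of explanations, distinguished by letter superscripts, and write $E_c$ for the average over the explanation $c$. Fix a row and put
$$z^a=s^ax^a,\qquad\delta^a=Y-R^a,\qquad\bar z=E_cz^c,\qquad\omega=1-\bar z^2,$$
$$H^a=2E_c(z^a-z^c)(R^c-R^a),\qquad e^{ab}=[\omega z^b\delta^a]+[\bar z^2z^bR^b]-[\bar z^2z^bR^a].$$
Note that $z^a\delta^a=|\delta^a|=\frac12(\delta^a)^2$.

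**Lemma 9.** *We have*
$$[z^bR^a]+e^{ab}=[z^bR^b]+[\omega z^b\delta^b], \tag{4}$$
$$H^a-\omega z^a\delta^a=(1-z^a\bar z)^2z^a\delta^a+2E_c(1-z^az^c)z^c\delta^c. \tag{5}$$
*In particular, $[z^bR^a]\ge[z^bR^b]-e^{ab}$, and $\omega|\delta^a|\le H^a$ in every coordinate.*

*Proof.* Both sides of (4) equal $[\omega z^bY]+[\bar z^2z^bR^b]$. For (5), substitute $R^c-R^a=\delta^a-\delta^c$ and use $2(1-z^a\bar z)-\omega=(1-z^a\bar z)^2$. □

The vector $H^a$ bounds the adversary's changes in terms of the unmodified rows alone. We shall use this to show that $e^{ab}$ is small when the $x^a$ are nearly orthogonal. Then (4) says that $R^a$ looks planted in the unrelated direction $x^b$, which gives a contradiction.

## 4 Proof of Theorem 1

For (a), we may assume that $m=\lceil\alpha n\rceil$. Let $\psi=\log\ell_*$. This function is even, $\theta$-Lipschitz and nondecreasing on $[0,\infty)$. Where $\ell_*>c_*$, the law of $|g|$ under the density $\ell_*$ agrees with that of $(g+\theta)_+$, and elsewhere $\psi$ is constant. Hence
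$$\mathbb Ee^{\psi(g)}=1,\qquad\mathbb E\psi((g+\theta)_+)=I. \tag{6}$$
Choose $\gamma>0$ with $\alpha(I-2\gamma)>\log2$, and let $J$ be a large constant.

A sequence of sign vectors is *spread* if the product of any two or four of its terms has mean at most $J^{-2}$ in absolute value. For a spread sequence $(x^b)$ of length $J$ and $\sigma\in\{\pm1\}^J$, put $f_\sigma=J^{-1}\sum_b\sigma_bx^b$. Expanding the powers gives
$$\|f_\sigma\|_4^4\le4n/J^2,\qquad\|f_\sigma\|_2^2\le2n/J. \tag{7}$$

Write $\operatorname{av}$ for the average over rows. For an explanation $(x,s,R)$, put $W_i=R_i-\theta s_ix/\sqrt n$. The explanation is *good* if, for every $y\in\{\pm1\}^n$ and every spread sequence of length $J$,
$$\operatorname{av}\psi([s_ixR_i]_+)\ge I-\gamma,\qquad\operatorname{av}\psi([yW_i])\le I-2\gamma, \tag{8}$$
$$\operatorname{av}|[yR_i]|\le C,\qquad\operatorname{av}\max_\sigma|[yf_\sigma^2R_i]|\le CJ^{-1/2}. \tag{9}$$

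**Algorithm (Search).**

*Step 1.* Find a longest spread sequence, of length at most $J$, whose terms are column partitions of good explanations of $Y$.

*Step 2.* Output a random choice among the products of one or three terms of the sequence. If the sequence is empty, output anything.

We state three claims, deduce the theorem, and then prove the claims.

**Claim 1.** *For a suitable $C=C(\theta,\alpha)$ and every fixed $J$, the true explanation is good with probability $1-o(1)$.*

**Claim 2.** *If $J$ is sufficiently large, the sequence in Step 1 has length less than $J$.*

For the lower bounds we use the admissible function $\ell(t)=\max\{c_n,\lambda(|t|)/2\}$, where $c_n\le1$ is chosen to give mean $1$. For fixed $\theta$, it converges locally uniformly to $\ell_*$.

**Claim 3.** *Fix $0<\xi<1$, and let $\theta$ be fixed and sufficiently small. Then $\alpha_*\chi(x,y)\le\rho^2/4+O(1/n)$ whenever $\rho=\langle x,y\rangle/n$ satisfies $|\rho|\le1-\xi$.*

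*Proof of Theorem 1.* (a) By Claims 1 and 2, with high probability appending the true $x$ gives a sequence that is not spread. So one of the at most $J^3$ products in Step 2 has inner product with $x$ exceeding $n/J^2$ in absolute value. Thus $\mathbb E\langle\hat x,x\rangle^2\ge(1-o(1))J^{-7}n^2$.

(b) Use the adversary of Lemma 4. We may assume that $m=\lfloor(1-\varepsilon)\alpha_*n\rfloor$. Given $x$, the matrix $Y$ has density $\prod_i\ell([xY_i])$. Let $L_x$ equal this density when it is at most $2^{(1-\varepsilon/2)n}$, and zero otherwise. By the law of large numbers, the truncation removes probability $o(1)$.

For any algorithm, the Cauchy–Schwarz inequality gives
$$\frac{\mathbb E\langle\hat x,x\rangle^2}{n^2}\le o(1)+\frac{\mathbb E_0\langle\hat x\hat x^T,\mathbb E_xL_xxx^T\rangle}{n^2}\le o(1)+\big(\mathbb E_{x,y}\,\rho^2\,\mathbb E_0L_xL_y\big)^{1/2},$$
where $x,y$ are independent and uniform.

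Choose $\xi=\xi(\varepsilon)$ so that $\mathbb P(|\rho|>1-\xi)\le2^{-(1-\varepsilon/4)n}$ for large $n$. Since $\mathbb E_0L_xL_y\le2^{(1-\varepsilon/2)n}$, these pairs contribute $o(1)$. For the other pairs, Claim 3 gives
$$\mathbb E_0L_xL_y\le(1+\chi(x,y))^m=O(e^{n\rho^2/4}).$$
As $\mathbb P(|\rho|\ge t)\le2e^{-nt^2/2}$, we have $\mathbb E\rho^2e^{n\rho^2/4}=O(1/n)$, and (b) follows.

(c) With the same adversary, the distance of one row from uniform is $\mathbb E_0(\ell-1)_+$. This is at most the planted probability that $\lambda([sxR])>2$. By Hoeffding's inequality, that probability is at most $\exp(-\frac12(\log2/\theta'-\theta)^2)=O(e^{-\kappa})$. Now sum over the rows. □

*Proof of Claim 1.* The first part of (8) follows from (6), the central limit theorem and the law of large numbers. Also $\mathbb Ee^{\psi([yW_i])}=1+o(1)$ uniformly in $y$. So the second part fails with probability at most $2^ne^{-m(I-2\gamma-o(1))}=o(1)$.

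For the second part of (9), fix $y$, the spread sequence, and a vector $\sigma_i$ and a sign for each row. There are at most $2^{(J+1)(m+n)}$ choices. By (7) and Hoeffding's inequality, $\sum_i\pm[yf_{\sigma_i}^2W_i]$ exceeds $C'mJ^{-1/2}$ with probability at most $\exp(-C'^2mJ/8)$. The union bound succeeds for a suitable $C'=C'(\alpha)$. Replacing $W_i$ by $R_i$ changes each term by at most $2\theta/J$. The first part of (9) follows in the same way, with $2^{m+n}$ choices. □

*Proof of Claim 2.* Suppose that we have $J$ good explanations whose column partitions are spread. Apply Lemma 9 to this family, and fix $a$. In each row $\bar z$ is one of the $f_\sigma$. So by (9) the last two terms of $e^{ab}$ have average absolute value at most $CJ^{-1/2}$.

For the first term, in each row let $\sigma_b$ be the sign of $[\omega x^b\delta^a]$. Then
$$E_b\big|[\omega z^b\delta^a]\big|=[\omega f_\sigma\delta^a]\le[H^a|f_\sigma|]\le[H^a]^{1/2}[H^af_\sigma^2]^{1/2}.$$
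By (9) and the definition of $H^a$, we have $\operatorname{av}[H^a]\le8C$ and $\operatorname{av}[H^af_\sigma^2]\le8CJ^{-1/2}$. Hence some $b\ne a$ has $\operatorname{av}|e^{ab}|=O(J^{-1/4})$.

For this $b$, Lemma 9 and the first part of (8) give
$$\operatorname{av}\psi([x^bR^a])\ge\operatorname{av}\psi([z^bR^b]_+)-\theta\operatorname{av}|e^{ab}|\ge I-\gamma-O(J^{-1/4}).$$
Since $|[x^bR^a]-[x^bW^a]|\le\theta/J^2$, this contradicts the second part of (8) when $J$ is large. □

*Proof of Claim 3.* Let $\chi_*(\rho)$ be the covariance of $\ell_*(g)$ and $\ell_*(g')$, where $g,g'$ are standard normals with correlation $\rho$. The Hermite expansion gives $\chi_*(\rho)=\sum w_j^*\rho^j$, summed over even $j\ge2$, with $w^*_j\ge0$. Gaussian hypercontractivity [17, Chapter 11] and Lemma 5 give
$$\chi_*(1-\xi)\le\|\ell_*(g)-1\|_{2-\xi}^2=o(I)\qquad(\theta\to0).$$
So for small $\theta$ we have $\alpha_*\chi_*(\rho)\le\rho^2/8$ whenever $|\rho|\le1-\xi$. In particular, $\alpha_*w_2^*\le1/8$.

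Fix such a $\theta$. Changing one coordinate changes $\ell([R])$ by $O(n^{-1/2})$ in $L^2$, so $\sum jw_j=O(1)$. Thus the levels above $n-4$ have total weight $O(1/n)$. The odd levels vanish, $w_2\to w_2^*$, and $K_2\le\rho^2$. By (2) and Lemma 6,
$$\chi(x,y)\le(w_2^*+o(1))\rho^2+O(\rho^4+1/n).$$
This proves the claim for $|\rho|\le\rho_0$, where $\rho_0>0$ is a small constant. For larger $|\rho|$, use the bivariate central limit theorem, which gives $\chi(x,y)-\chi_*(\rho)\to0$ uniformly. □

## 5 Proof of Theorem 2

We replace the search over explanations by a semidefinite relaxation. Take $P$ from Lemma 8, of degree $k$, and put $d=k/2+1$. Choose $\gamma>0$ and a finite set $T\subset[0,\infty)$ such that
$$\mathbb EP(\lfloor g+\theta\rfloor_T)>\mathbb EP(g)+\gamma.$$
Here $\lfloor u\rfloor_T$ is the largest element of $T$ not exceeding $u$, or $0$ if there is none. Let $\eta>0$ be a small constant, and keep only $m=\lceil Cn^d\log n\rceil$ rows.

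Regard $x_j,s_i,R_{ij}$ as variables, together with indicators $\iota_{it}$ for $t\in T$. With $z_{ij}=s_ix_j$ and $\delta_{ij}=Y_{ij}-R_{ij}$, impose the equations
$$x_j^2=s_i^2=R_{ij}^2=1,\qquad2z_{ij}\delta_{ij}=\delta_{ij}^2,\qquad\iota_{it}^2=\iota_{it},\qquad\iota_{it}\iota_{it'}=0\ \ (t\ne t').$$
A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials of degree at most $D$ that vanishes on multiples of these equations and satisfies $\tilde E1=1$ and $\tilde EF^2\ge0$. We take $D=D(k)$ large enough to contain every polynomial used below.

Write $M_x$ for expectation over a planted row with column partition $x$. Thus $M_xR_U$ equals $(\theta/\sqrt n)^{|U|}x_U$ if $|U|$ is even, and $0$ otherwise. For sets $S,S'$ of at most $d$ columns, with $U=S\triangle S'$, put
$$\Gamma_{S,S'}=\operatorname{av}(R_i)_U-M_xR_U .$$
We call $\tilde E$ *feasible* if the following hold, the first for all $i$, $t$ and $F$ within the degree bound:
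$$\tilde E\,\iota_{it}([z_iR_i]-t)F^2\ge0,\qquad\operatorname{av}\tilde E\sum_t\iota_{it}P(t)\ge\mathbb EP(g)+\gamma, \tag{10}$$
$$\|(\tilde E\,\Gamma_{S,S'})\|_{\rm op}\le\eta,\qquad\|(\tilde E\,x_Sx_{S'}\Gamma_{S,S'})\|_{\rm op}\le\eta. \tag{11}$$

**Algorithm (Relax).**

*Step 1.* Find a feasible $\tilde E$ that minimizes the Frobenius norm of $\Sigma=\tilde Exx^T$. If there is none, output anything.

*Step 2.* Output the signs of a centred Gaussian vector with covariance $\Sigma$.

Step 1 is a bounded semidefinite program of polynomial size. It is enough to solve it with exponentially small error, since all the identities below have coefficients bounded by a power of $n$. We ignore this error.

**Claim 4.** *If $C=C(\theta,\eta)$ is large, then with probability $1-o(1)$ evaluation at the true explanation, with suitable $\iota$, is feasible.*

**Claim 5.** *If $\eta=\eta(\theta)$ is small and $n$ is large, every feasible $\tilde E$ has $\|\Sigma\|_F^2>\eta n^2$.*

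*Proof of Theorem 2.* (a) The feasible matrices $\Sigma$ form a convex set, which with high probability contains $xx^T$ for the true $x$. The minimizer therefore satisfies $x^T\Sigma x\ge\|\Sigma\|_F^2>\eta n^2$. As in Nesterov's rounding argument [16], $\mathbb E\hat x\hat x^T=\frac2\pi\arcsin\Sigma$ entrywise, and $\arcsin\Sigma-\Sigma$ is positive semidefinite. Hence $\mathbb E\langle\hat x,x\rangle^2\ge(2/\pi-o(1))\eta n^2$. Lemma 8 gives the bound on $d$.

(b) Use the adversary supplied by Lemmas 4 and 7, with $\varepsilon$ and $k$ as in Lemma 7. As $\varepsilon$ is arbitrary, it suffices to treat $\mathrm{VSTAT}(m)$ with $m\le n^{(1-\varepsilon)k/2}$.

Let a query $F$ have mean $\mu_x$ given $x$, and mean $\mu_0$ on a uniform row. Let $B$ be the set of $x$ with $\mu_x-\mu_0>\sqrt{\mu_0(1-\mu_0)/2m}$. Under the uniform measure $F$ has variance at most $\mu_0(1-\mu_0)$. So, if $B$ is nonempty, the Cauchy–Schwarz inequality shows that the mean of $\chi$ on $B\times B$ is at least $1/2m$.

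Suppose that $B$ has density at least $e^{-n^\varepsilon/4}$. Then all but a proportion $2e^{-n^\varepsilon/4}$ of its pairs have $|\rho|\le n^{-(1-\varepsilon)/2}$. By Lemma 7, the mean of $\chi$ on $B\times B$ is $O(n^{-(1-\varepsilon)(k+1)/2})=o(1/m)$, a contradiction. Negative deviations are handled in the same way.

Thus, outside a set of $x$ of density $2e^{-n^\varepsilon/4}$, the difference $\tau=|\mu_x-\mu_0|$ satisfies
$$2m\tau^2\le\mu_0(1-\mu_0)\le\mu_x(1-\mu_x)+\tau,$$
and so $\mu_0$ is a valid answer. Give this answer whenever it is valid. If there are at most $\exp(n^{\varepsilon/2})$ queries, then with probability $1-o(1)$ the run agrees with one that is independent of $x$. □

*Proof of Claim 4.* Let $\iota_{it}=1$ when $t$ is the largest element of $T$ not exceeding $[z_iR_i]$. Then (10) holds with high probability, by the central limit theorem and the law of large numbers.

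The two matrices in (11) now have the same norm. The vectors $v_i=((R_i)_S)_{|S|\le d}$ are independent, and their dimension and squared length are both $N=O(n^d)$. Bonami's inequality [17, Chapter 9] states that $\|F\|_4\le3^{d/2}\|F\|_2$ for polynomials of degree $d$ on the uniform cube. It gives $\|\mathbb Ev_iv_i^T\|\le3^d\|\lambda\|_2=O(1)$. The matrix Bernstein inequality [20, §1.6] then gives
$$\mathbb P\big(\|\operatorname{av}v_iv_i^T-\mathbb Ev_1v_1^T\|>\eta\big)\le2N\exp(-c\,m\eta^2/N),$$
with $c=c(\theta)>0$. This is $o(1)$ if $C$ is large. □

*Proof of Claim 5.* Suppose that $\|\Sigma\|_F^2\le\eta n^2$. In this proof, $O(1)$ is independent of $\eta$ and $n$, and $o(1)$ tends to zero as $\eta\to0$ and $n\to\infty$.

Take several copies of all the variables, indexed by letters. Let $E_c$ apply $\tilde E$ to copy $c$. Let $\mathcal E$ apply $\tilde E$ to every copy and then average over the rows. We use the notation of Lemma 9, whose identities hold modulo our equations. The vectors $\bar z$ and $\omega\ge0$ are numerical, and depend on the row.

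Write $F\preceq G$ if $G-F$ is a sum of squares modulo the equations. Each $E_c$ takes sums of squares to sums of squares. So $\mathcal E$ respects $\preceq$ and satisfies the Cauchy–Schwarz inequality. We also use three facts.

- Nonnegative univariate polynomials and nonnegative binary forms are sums of squares.
- If $u^2=1$ then $1\pm u=\frac12(1\pm u)^2$. In particular, the mean $\rho$ of a sign vector satisfies $\rho^2\preceq1$.
- Jensen's inequality $\mathcal E(E_cF)^{2j}\le\mathcal EF^{2j}$ holds. To see this, apply the first fact to $F^{2j}-G^{2j}-2jG^{2j-1}(F-G)$ with $G=E_cF$.

If $\rho$ is the mean of a product of the vectors $x^c$ from $q\ge2$ distinct copies, then
$$\mathcal E\rho^2=n^{-2}\sum_{u,v}\Sigma_{uv}^q\le\eta. \tag{12}$$

*Moments of the unmodified rows.* Let $F,G$ be multilinear polynomials of degree at most $d$ in $R$, whose coefficients depend only on the vectors $x^c$ with $c\ne a$. Let $\|F\|^2$ be the sum of the squared coefficients. By (11),
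$$\mathcal E\,(FG)(R^a)=\mathcal E\,M_{x^a}(FG)(R)+O\big(\eta\,\mathcal E(\|F\|^2+\|G\|^2)\big). \tag{13}$$
The same holds with arguments $x^aR^a$ and $x^aR$. We apply this when $F$ and $G$ are powers of a form $[wR]$, or products of two such forms, where the $w$ are sign vectors. In these cases $\|F\|^2=\mathbb E_0F^2\preceq O(1)$, so the error is $o(1)$.

Let $w$ be a product of vectors $x^c$, possibly including $x^a$, and let $\rho$ be the mean of $wx^a$. Under $M_{x^a}$, given the row sign $s$, the first two cumulants of $[wR]$ are $\theta s\rho$ and $1-\theta^2/n$. Each higher cumulant is $O(n^{-1/2})$ times $1$ or $s\rho$. By (12) and (13), for $b\ne a$,
$$\mathcal E[wR^a]^{2j}=O(1)\quad(j\le d),\qquad\mathcal EP([x^bR^a])=\mathbb EP(g)+o(1). \tag{14}$$

Now allow $b=a$. Take four fresh copies $c_1,\dots,c_4$, and put $N_{ij}=[x^bx^{c_i}x^{c_j}R^a]$. Then
$$\mathcal E\,N_{12}N_{23}N_{34}N_{41}=o(1). \tag{15}$$
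Indeed, apply (13) and expand in joint cumulants. Every term is a bounded multiple of a product of means of sign vectors. A cumulant of order one or two contributes a mean to which (12) applies. A cumulant of higher order contributes a factor $O(n^{-1/2})$. So every term is $o(1)$.

Let $F_1$ be a polynomial not involving $c_2,c_3,c_4$, with $\mathcal EF_1^4=O(1)$. Let $F_i$ be obtained from it by replacing $c_1$ with $c_i$. By (15) and the Cauchy–Schwarz inequality,
$$\mathcal E(E_{c_2}F_2N_{12})^2=\mathcal E\big(F_2F_4\,E_{c_1}N_{12}N_{41}\big)=o(1). \tag{16}$$

*The error term.* We next show that, for $b\ne a$,
$$\mathcal E(e^{ab})^{2d}=O(1),\qquad\mathcal E(e^{ab})^2=o(1). \tag{17}$$
It suffices to treat the three terms of $e^{ab}$ separately. Up to a sign, each of the last two has the form $E_{c_1}E_{c_2}s^{c_1}s^{c_2}N_{12}$. For these, both bounds follow from Jensen's inequality, (14) and (16), with $F_1=s^{c_1}$.

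Up to a sign, the first term is $v^b=[\omega x^b\delta^a]$. By (5),
$$\pm v^b\preceq[\omega z^a\delta^a]\preceq[H^a].$$
Hence $(v^b)^{2j}\preceq[H^a]^{2j}$. Jensen's inequality and (14) now give $\mathcal E(v^b)^{2j}=O(1)$ for $j\le d$.

Put $f=E_bv^bx^b$. For any constant $\tau>0$ we have $2\delta^af\preceq z^a\delta^a(\tau+f^2/\tau)$ in every coordinate. Using (5) again,
$$2\,\mathcal E(v^b)^2=2\,\mathcal E[\omega\delta^af]\le\tau\,\mathcal E[H^a]+\tau^{-1}\mathcal E[H^af^2].$$
Here $\mathcal E[H^a]=O(1)$. On expanding $H^a$, the last expectation becomes a sum of four terms of the form $\pm2\,\mathcal E\,s\,v^{c_1}v^{c_2}N_{12}$, where $s$ is $s^a$ or $s^c$. Each is $o(1)$, by the Cauchy–Schwarz inequality and (16) with $F_1=v^{c_1}$. As $\tau$ is arbitrary, (17) follows.

*The contradiction.* Write $e=e^{ab}$ and $y=[z^bR^a]$. For even $j$ with $2\le j\le k$ we have $e^j\preceq\tau e^{2d}+C_\tau e^2$, so $\mathcal Ee^j=o(1)$ by (17). We also have $\pm((y+e)^j-y^j)\preceq\tau y^j+C_\tau e^j$. Since $P$ is even, (14) gives
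$$\mathcal EP(y+e)=\mathbb EP(g)+o(1). \tag{18}$$

By (4), $u:=y+e$ equals $[z^bR^b]+[\omega z^b\delta^b]$. This expression involves only copy $b$, and its second summand is a sum of squares. For $t\in T$, the polynomial $P(u)-P(t)$ is nonnegative on the half-line $u\ge t$. It can therefore be written as $\sigma_0(u)+(u-t)\sigma_1(u)$, where $\sigma_0$ and $\sigma_1$ are sums of squares.

The first part of (10) now gives $\mathcal E\,\iota^b_t(P(u)-P(t))\ge0$. Moreover $(1-\sum_t\iota^b_t)P(u)\succeq0$, since the first factor equals its own square. Adding these inequalities and using the second part of (10), we obtain
$$\mathcal EP(u)\ge\mathbb EP(g)+\gamma .$$
This contradicts (18). □
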